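\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\qed{\ \hfill$\square$\par\smallskip}
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cL{{\mathcal L}}
\def\cR{{\mathcal R}}
\def\epsilonvi{\epsilon_{\rm vi}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Compl}{Compl}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator*{\Argmin}{Argmin}

\begin{document}
\title{From Deterministic Convex Minimization to Variational Inequalities and Coarse Proximal Setups in Arbitrary Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
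\maketitle

\begin{abstract}
First order methods for variational inequalities with monotone operators usually rely on a distance-generating function. The dual scheme of Juditsky and Nemirovski for domains given by a Linear Minimization Oracle (LMO) still needs one on the dual domain. We show that, for deterministic methods and in terms of oracle calls, a coarse version of this requirement cannot be avoided. Let $Y\ni0$ be a convex compact subset of the unit ball of any finite-dimensional normed space. Suppose that a deterministic method minimizes all 1-Lipschitz convex functions over $Y$ within accuracy $\epsilon$ in $N$ steps, or merely finds within $\epsilon$, in $N$ LMO calls, the values of bilinear games between $Y$ and convex compact subsets of the dual unit ball. We prove that then, up to factors polylogarithmic in $N/\epsilon$, (i) every variational inequality on $Y$ with a monotone operator bounded by 1 can be solved, with a certificate, within $16\epsilon$ in $N\min[N,\epsilon^{-2}]$ steps, and (ii) $Y$ carries a convex function of variation at most $N$ which is strongly convex at distances above $O(\epsilon)$. The bound in (ii) is sharp up to the logarithmic factors. As a consequence, at a fixed small accuracy the deterministic complexity of convex minimization over a 0/1 polytope, in the uniform norm, equals the Littlestone dimension of its vertex set up to logarithmic factors. We make no claim on the cost of prox-mappings.
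\end{abstract}

\section{Introduction}\label{sec:intro}
To apply a proximal type First Order method to a variational inequality (v.i.), one equips its domain with a strongly convex {\sl distance-generating function} (d.-g.f.). The variation of this function is the quantity through which the geometry and the dimension of the domain enter the efficiency estimate. Juditsky and Nemirovski \cite{JN}, extending \cite{CJN} from convex minimization to monotone operators, showed how to work on a domain given only by a {\sl Linear Minimization Oracle} (LMO). They pass to a dual v.i.\ and convert an {\sl accuracy certificate} \cite{NOR} for it into a solution of the original one. In their first order implementation the certificate comes from Mirror Descent or Mirror Prox, so that a d.-g.f.\ is again required, now on the dual domain. Two questions arise. Can a method of some other nature be efficient where no good d.-g.f.\ exists? Can the passage from minimization to v.i.'s and certificates be expensive in some geometry?

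For {\sl online} optimization, where the objective changes at every step, the first question was answered by Srebro, Sridharan and Tewari \cite{SST}. Building on the work of Pisier \cite{Pis}, they showed that low regret implies the existence of a good d.-g.f. A minimization method faces a much weaker adversary, since all the answers it gets must come from one convex function, and the classical lower bounds \cite{NY,GN,Lan} use the structure of specific domains. The general lower bound we know of is in terms of the {\sl fat-shattering dimension}. Sridharan \cite{Sri} derived from it near-optimality of Mirror Descent in a wide class of geometries, and asked whether this dimension always determines the complexity. Recently Bullins, Guzm\'an, Mart\'\i nez-Rubio and Molina \cite{BGMM} gave a general upper bound in terms of the {\sl sequential} fat-shattering dimension, and showed that the two dimensions nearly coincide for $\ell_p$ balls and $\ell_q$ norms. In general, one of them can stay bounded while the other tends to infinity. As for certificates, Grimmer and Wang \cite{GW} extract them from methods of unconstrained minimization; these certificates concern the function being minimized.

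In this paper we answer both questions for deterministic methods, in every finite-dimensional geometry, up to logarithms and a factor depending only on the accuracy. We convert an arbitrary $N$-step $\epsilon$-accurate method of Lipschitz convex minimization into a procedure which builds $O(\epsilon)$-certificates for {\sl arbitrary} bounded vector fields. Up to factors polylogarithmic in $N/\epsilon$, it takes $N\min[N,\epsilon^{-2}]$ steps. This gives a lower complexity bound in terms of the sequential fat-shattering dimension. It also gives a d.-g.f., strongly convex at distances above $O(\epsilon)$, with variation nearly linear in $N$. The same conclusions follow from any deterministic LMO-based method for the simplest bilinear games. None of the bounds involves the dimension of the space. The main tool is a geometric fact which, to the best of our knowledge, is new: on any $N$ points of any normed space there is a convex function with Lipschitz constant $O(\ln^4N)$ which has a unit kink at each of the points, modulo a subspace of dimension $O(\ln^2N)$. Throughout, we count oracle calls only and do not restrict the auxiliary computations.

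Section \ref{secprel} collects the definitions and the known facts we use. Section \ref{secsharp} explains the approach and presents the geometric result. Our main results, Theorems \ref{thm1} and \ref{thm2}, are stated in Section \ref{secmain}. In Section \ref{seclmo} we apply them to the scheme of \cite{JN}, and in Section \ref{secill} to 0/1 polytopes. The longer proofs are in the appendix.

\section{Preliminaries}\label{secprel}
In what follows $F\neq\{0\}$ is a Euclidean space, $\|\cdot\|$ is an arbitrary norm on $F$ with conjugate norm $\|\cdot\|_*$, and $B$, $B_*$ are the respective unit balls. Distances in $F$ are measured in $\|\cdot\|$. We fix a convex compact set $Y$ with $0\in Y\subset B$. The $O(1)$'s are positive absolute constants.

\paragraph{Variational inequalities and accuracy certificates.}
For a monotone operator $H:Y\to F$, the inaccuracy of $y\in Y$ as a weak solution to the associated v.i.\ is
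$$
\epsilonvi(y|H,Y)=\sup_{z\in Y}\langle H(z),y-z\rangle.
$$
A {\sl certificate} is a finite collection $\cC=\{y_t\in Y,\lambda_t\geq0,h_t\in F\}$ with $\sum_t\lambda_t=1$. Its {\sl resolution} is
$$
\Res(\cC|Y)=\max_{z\in Y}{\sum}_t\lambda_t\langle h_t,y_t-z\rangle.
$$
If $h_t=H(y_t)$ and $\widehat y=\sum_t\lambda_ty_t$, then $\epsilonvi(\widehat y|H,Y)\leq\Res(\cC|Y)$. When $H$ comes from a convex minimization or a convex-concave saddle point problem, the resolution also bounds the nonoptimality, respectively the duality gap, of $\widehat y$; see \cite{NOR} and \cite[Lemma 1]{JN}.

A {\sl $T$-step certifying procedure with resolution $\alpha$} is a deterministic rule which successively selects at most $T$ points $y_t\in Y$, gets an answer $h_t\in B_*$ for each of them, and then outputs weights such that $\Res(\cC|Y)\leq\alpha$. This must hold {\sl whatever the answers are}: they need not come from a monotone operator, or even from a fixed vector field.

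\paragraph{Minimization methods and elementary games.}
Let $\Compl(\epsilon)$ be the smallest number of calls to a first order oracle in which a deterministic method finds an $\epsilon$-minimizer over $Y$ of every convex function $f:F\to\bR$ with Lipschitz constant 1 w.r.t.\ $\|\cdot\|$. The oracle can be called anywhere in $F$ and returns the value and a subgradient; the method should work for every choice of subgradients.

An {\sl elementary game} is given by a nonempty convex compact set $U\subset B_*$, and its value is
$$
\Opt(U)=\min_{y\in Y}\max_{u\in U}\langle u,y\rangle.
$$
For an integer $N\geq2$ and $\epsilon\in(0,1/2]$, consider the following condition.
\begin{quote}
{\bf A$(N,\epsilon)$:} {\sl there is a deterministic method which, for every $U$ as above and every LMO for $U$, finds $\Opt(U)$ within accuracy $\epsilon$ in at most $N$ calls to the LMO.}
\end{quote}
An LMO for $U$ provides a first order oracle for the 1-Lipschitz function $\max_{u\in U}\langle u,\cdot\rangle$. One more call evaluates this function at an $\epsilon$-minimizer. Hence {\sl {\rm A}$(N,\epsilon)$ holds whenever $N\geq\Compl(\epsilon)+1$.}

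\paragraph{Coarse proximal setups.}
Let $\delta>0$. We call a convex continuously differentiable function $\omega$ a {\sl $\delta$-coarse d.-g.f.} for $Y$ if
$$
V_y(z):=\omega(z)-\omega(y)-\langle\omega'(y),z-y\rangle\geq\tfrac12\|z-y\|^2\quad\forall (y,z\in Y:\ \|z-y\|\geq\delta).
$$
We say that $\omega$ is {\sl of size $\Omega>0$} if $\max_Y\omega-\min_Y\omega\leq\Omega^2/2$, and denote by $\Omega(\delta)$ the infimum of the sizes of $\delta$-coarse d.-g.f.'s. Mirror Descent (MD) \cite{NY} with stepsize $\gamma>0$ is the recurrence
$$
y_1\in\Argmin_Y\omega,\qquad y_{t+1}\in\Argmin_{z\in Y}\left[V_{y_t}(z)+\gamma\langle h_t,z\rangle\right].
$$
Coarseness adds $\delta$ to its usual efficiency estimate.
\begin{proposition}\label{propMD}
With a $\delta$-coarse d.-g.f.\ of size $\Omega$, stepsize $\gamma=\Omega/\sqrt T$ and weights $\lambda_t=1/T$, MD is a $T$-step certifying procedure with resolution $\delta+\Omega/\sqrt T$.
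\end{proposition}
\noindent{\bf Proof.} For any convex continuously differentiable $\omega$ and $z\in Y$, the optimality conditions give $V_{y_1}(z)\leq\max_Y\omega-\min_Y\omega$ and $\gamma\langle h_t,y_{t+1}-z\rangle\leq V_{y_t}(z)-V_{y_{t+1}}(z)-V_{y_t}(y_{t+1})$. Therefore
\begin{equation}\label{md}
\gamma\sum_{t=1}^T\langle h_t,y_t-z\rangle\leq\max_Y\omega-\min_Y\omega+\sum_{t=1}^T\left[\gamma\|y_{t+1}-y_t\|-V_{y_t}(y_{t+1})\right].
\end{equation}
In our case every bracket is at most $\max[\gamma\delta,\gamma^2/2]$. It remains to divide by $\gamma T$. \qed

\paragraph{Sequential complexities.}
A {\sl tree of depth $T$} is a collection of functions $g_t(\sigma)$, $1\leq t\leq T$, of $\sigma\in\{-1,1\}^T$, with $g_t$ depending only on $\sigma_1,...,\sigma_{t-1}$. With uniformly distributed $\sigma$, set
$$
\cR_T=\sup_{g}\bE\max_{z\in Y}\sum_{t=1}^T\sigma_t\langle g_t(\sigma),z\rangle,
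$$
the supremum being over $B_*$-valued trees. The {\sl sequential fat-shattering dimension} $\sfat(\beta)$ is the largest $T$ for which there exist a $B_*$-valued tree $g$, a real-valued tree $s$ and points $z_\sigma\in Y$ such that
\begin{equation}\label{shatter}
\sigma_t\left[\langle g_t(\sigma),z_\sigma\rangle-s_t(\sigma)\right]\geq\beta/2\quad\forall(\sigma\in\{-1,1\}^T,\ t\leq T).
\end{equation}
Requiring $g_t,s_t$ to be constant gives the usual fat-shattering dimension. The chaining and covering number bounds of Rakhlin, Sridharan and Tewari \cite{RST}, applied to the $[-1,1]$-valued functions $\langle\cdot,z\rangle$, $z\in Y$, on $B_*$, state that for every $\alpha\in(0,1]$
\begin{equation}\label{rst}
\cR_T\leq4\alpha T+12\sqrt T\int_\alpha^1\sqrt{\sfat(\beta)\ln(2eT/\beta)}\,d\beta.
\end{equation}

\section{Sharp Convex Functions on Finite Sets}\label{secsharp}
\subsection{Outline}
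We intend to run a given method on a convex function which is built on-line, one new piece per query, from the answers of an arbitrary vector field. The difficulty is that the piece added at the query $y_t$ must not exceed the values already reported at $y_1,...,y_{t-1}$. By averaging several answers, we can control the linear part $u$ of a new piece in two ways.
\begin{itemize}
\item[A.] We can make $u$ negligible on a given $k$-dimensional subspace. Up to logarithms, this costs $k$ answers.
\item[B.] We can make $u$ at most $\eta$ in magnitude on $N$ given unit vectors. Up to logarithms, this costs $\eta^{-2}$ answers.
\end{itemize}
With A alone we need $k$ of order $N$. With B alone, every new piece has to be lowered by about $\eta$, which forces $\eta$ to be of order $\epsilon/N$. In both cases the total cost is at least quadratic in $N$.

Used together, A and B essentially bound $|\langle u,y_s-y_t\rangle|$ by $\eta\dist(y_s-y_t,S)$, where $S$ is a low-dimensional subspace of our choice. Such a perturbation is absorbed by a convex function with a kink of size $\eta$ at $y_t$ modulo $S$. We are about to see that one convex function with a small Lipschitz constant can have such kinks at all the queries.

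\subsection{The construction}
Given $N\geq2$, let us set
\begin{equation}\label{mL}
m=\lceil\log_2N\rceil,\qquad L=256m^3\ln(4mN).
\end{equation}
\begin{proposition}\label{propsharp}
For any $y_1,...,y_n\in F$, $n\leq N$, there exist reals $\phi_t$, vectors $\xi_t$ with $\|\xi_t\|_*\leq L$, and linear subspaces $S_t\subset F$ with $\dim S_t\leq m^2$ such that
\begin{equation}\label{sharp}
\phi_t+\langle\xi_t,y_s-y_t\rangle+\dist(y_s-y_t,S_t)\leq\phi_s\quad\forall s,t\leq n.
\end{equation}
\end{proposition}
For proof, see Section \ref{prsharp}. The subspaces cannot be dropped: unit kinks at $N$ distinct points of a line require a Lipschitz constant of order $N$.

\subsection{On-line version}
In our application the points arrive one at a time. A greedy choice shows that this costs nothing.
\begin{corollary}\label{coronline}
There is a rule which assigns to $y_1,...,y_t\in B$, $t\leq N$, a real $v_t\in[-2L,0]$, a vector $\xi_t$ with $\|\xi_t\|_*\leq L$, and a subspace $S_t$ with $\dim S_t\leq m^2$, in such a way that along every sequence of points
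\begin{equation}\label{online}
v_t+\langle\xi_t,y_s-y_t\rangle+\dist(y_s-y_t,S_t)\leq v_s\quad\forall s<t.
\end{equation}
\end{corollary}
\noindent{\bf Proof.} Given $v_1,...,v_{t-1}$, select a triple with $v_t\leq0$, $\|\xi_t\|_*\leq L$, $\dim S_t\leq m^2$ which satisfies (\ref{online}) and has the largest $v_t$; it exists by compactness. To bound $v_t$ from below, apply Proposition \ref{propsharp} to $y_1,...,y_t$ and shift the $\phi$'s to get $\max_s\phi_s=0$. By (\ref{sharp}), all $\phi_s\geq-2L$. If $r\leq t$ and $v_s\geq\phi_s$ for all $s<r$, then the $r$-th triple given by the proposition is admissible at step $r$, whence $v_r\geq\phi_r$. By induction, $v_t\geq\phi_t\geq-2L$. \qed

\section{Main result}\label{secmain}
Our first theorem states that every deterministic method for elementary games, and thus every deterministic minimization method, can be turned into a source of certificates.
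\begin{theorem}\label{thm1}
Let $Y$ be a convex compact set with $0\in Y\subset B$, let {\rm A}$(N,\epsilon)$ hold for some $N\geq2$ and $\epsilon\in(0,1/2]$, and let $\ell=\ln(N/\epsilon)$. Then $Y$ admits a $T$-step certifying procedure with resolution $16\epsilon$ and
\begin{equation}\label{Tbound}
T\leq O(1)\min\left[N\epsilon^{-2}\ell^{12},\ N^2\ell\right].
\end{equation}
In particular, for every monotone operator $H:Y\to B_*$, this many evaluations of $H$ suffice to find $\widehat y\in Y$ with $\epsilonvi(\widehat y|H,Y)\leq16\epsilon$.
\end{theorem}
The second theorem states that the given method can be replaced with plain Mirror Descent.
\begin{theorem}\label{thm2}
Under the premise of Theorem \ref{thm1}, $Y$ admits a $1320\epsilon$-coarse d.-g.f.\ of size $O(1)\sqrt N\ell^{8}$. Consequently, for every $T$ and arbitrary answers $h_t\in B_*$, the associated $T$-step MD ensures that
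\begin{equation}\label{regret}
\max_{z\in Y}\frac1T\sum_{t=1}^T\langle h_t,y_t-z\rangle\leq O(1)\left[\epsilon+\ell^8\sqrt{N/T}\right].
\end{equation}
\end{theorem}
The proofs are in Sections \ref{pr1} and \ref{pr2}. Note that the left hand side of (\ref{regret}) is the average regret, so that Theorem \ref{thm2} converts an offline method into an online one.

\subsection{A lower complexity bound}
Read in the opposite direction, Theorem \ref{thm1} bounds $N$ from below by the quantity which appears in the upper bound of \cite{BGMM}.
\begin{corollary}\label{corsfat}
Under the premise of Theorem \ref{thm1}, $\sfat(33\epsilon)\leq O(1)\min[N\epsilon^{-2}\ell^{12},N^2\ell]$.
\end{corollary}
\noindent{\bf Proof.} Consider the $T$-step procedure from Theorem \ref{thm1}, and assume that (\ref{shatter}) holds at depth $T$ with $\beta=33\epsilon$. At the query $y_t$, select $\sigma_t$ such that $\sigma_t[s_t-\langle g_t,y_t\rangle]\geq0$, and answer $h_t=-\sigma_tg_t$. If the procedure stops early, complete $\sigma$ arbitrarily. Then $\langle h_t,y_t-z_\sigma\rangle\geq\beta/2>16\epsilon$ at all the queries, so that no weights yield resolution $16\epsilon$. Thus $\sfat(33\epsilon)<T$. \qed

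\subsection{Intermediate summary}
Theorem \ref{thm2} and Proposition \ref{propMD} together describe the complexity of an arbitrary domain in terms of its best coarse proximal setup.
\begin{corollary}\label{corsum}
Let $\epsilon\in(0,1/2]$ and $N=\Compl(\epsilon)+2$. Then
\begin{equation}\label{twosided}
\frac{\Omega^2(1320\epsilon)}{O(1)\ln^{16}(N/\epsilon)}\leq N\leq\frac{4\,\Omega^2(\epsilon/2)}{\epsilon^2}+3.
\end{equation}
\end{corollary}
Up to constants and logarithmic factors, (\ref{twosided}) cannot be improved.
\begin{enumerate}
\item Let $Y=[-1,1]^n$ with the uniform norm, and let $\delta\leq1$. Starting at the origin, change the coordinates one by one to $\pm1$, each time choosing the sign for which the linear term in the increment of $\omega$ is nonnegative. Each move increases $\omega$ by at least $1/2$, so that $\Omega^2(\delta)\geq n$. Since $\Compl(\epsilon)\leq O(1)n\ln(2/\epsilon)$ \cite{NY}, the left inequality is tight.
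\item For the Euclidean ball of dimension at least $\epsilon^{-2}$ we have $\Omega(\delta)\leq1$, and $\Compl(\epsilon)$ is of order $\epsilon^{-2}$ \cite{NY}. Here the right inequality is tight.
\item Coarseness of order $\epsilon$ is necessary. For $Y=[-\epsilon,\epsilon]^n$ with the uniform norm, $\Compl(\epsilon)=0$, while the argument from item 1 gives $\Omega^2(\epsilon)\geq n\epsilon^2$.
\end{enumerate}
\begin{remark}
{\rm We do not know whether the factor $\epsilon^{-2}$ is needed in (\ref{Tbound}), where procedures other than MD are allowed. Our proof uses an adaptive adversary and does not cover randomized methods.}
\end{remark}

\section{Domains given by Linear Minimization Oracles}\label{seclmo}
\subsection{Situation}
Let $X$ be a nonempty convex compact set in a Euclidean space $E$, given by an LMO. Let a monotone operator $\Phi$ on $X$ have a Fenchel-type representation in the sense of \cite{JN} with dual domain $Y$:
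$$
\Phi(x)=Ay(x)+a,\quad y(x)\in Y,\quad\langle A^*x-G(y(x)),y(x)-y\rangle\geq0\ \ \forall y\in Y.
$$
Here $A:F\to E$ is linear, $a\in E$, and $G:Y\to F$ is continuous and monotone. Set
$$
H(y)=G(y)-A^*x(y),\qquad x(y)\in\Argmin_{x\in X}\langle Ay+a,x\rangle,
$$
so that one LMO call gives a value of $H$. By \cite[Theorem 1]{JN}, for every certificate $\cC=\{y_t,\lambda_t,H(y_t)\}$ the point $\widehat x=\sum_t\lambda_tx(y_t)$ satisfies $\epsilonvi(\widehat x|\Phi,X)\leq\Res(\cC|Y)$. The {\sl basic scheme} of \cite{JN} generates $\cC$ by MD.

\subsection{Universality of the basic scheme}
Applying Theorem \ref{thm2} to the scaled field $H$, we arrive at the following claim.
\begin{corollary}\label{corlmo}
Under the premise of Theorem \ref{thm1}, there is a coarse d.-g.f.\ for $Y$, independent of $X$ and $\Phi$, with the following property. Whenever $\|G(y)-A^*x\|_*\leq M$ for all $y\in Y$, $x\in X$, the basic scheme with $T$ calls to the LMO yields $\widehat x\in X$ with
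$$
\epsilonvi(\widehat x|\Phi,X)\leq O(1)M\left[\epsilon+\ell^8\sqrt{N/T}\right].
$$
\end{corollary}
Elementary games correspond to the simplest data $X=U$, $A=-I$, $a=0$, $G=0$. Thus, if any deterministic LMO-based method solves just these instances in $N$ calls, then the basic scheme solves all the above v.i.'s within $O(1)M\epsilon$ in $O(1)N\epsilon^{-2}\ell^{16}$ calls. At a fixed accuracy, no such method can improve the dependence of the scheme on the geometry of $Y$ by more than a polylogarithmic factor.

\section{Illustration}\label{secill}
\subsection{The problem}
Let $Y$ be the convex hull of a set ${\mathcal V}\subset\{0,1\}^n$ with at least two points, and let $\|\cdot\|$ be the uniform norm. We shift a vertex to the origin, which affects none of $\Compl$, $\sfat$, $\cR_T$. The {\sl Littlestone dimension} $d$ of ${\mathcal V}$ is the largest depth of a complete binary decision tree, querying coordinates, in which every leaf is reached by a point of ${\mathcal V}$.
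\begin{corollary}\label{corlit}
For every such polytope and every $\epsilon\in(0,1/33]$,
$$
\frac{d}{O(1)\ln^{12}(2d)}\leq\Compl(\epsilon)\leq O(1)\frac d{\epsilon^2}.
$$
\end{corollary}
\noindent{\bf Proof.} The decision tree, with $s_t\equiv1/2$ before the shift, shows that $\sfat(1)\geq d$. At least one call is needed to minimize both $y_i$ and $-y_i$ when the $i$-th coordinate is nonconstant on $Y$. Hence $N=\Compl(\epsilon)+1$ satisfies $2\leq N\leq2\Compl(\epsilon)$. Since A$(N,1/33)$ holds, Corollary \ref{corsfat} gives $d\leq O(1)N\ln^{12}(33N)$, and the lower bound follows.

The expression maximized in the recurrence (\ref{bellman}) below is convex and even in $g$. Therefore $\cR_T$ is attained at a tree whose values are basic orths. For such trees the bound $\cR_T\leq O(1)\sqrt{dT}$ is proved in \cite{ABD}. By (\ref{md}), MD with $\gamma=1$ and the function from Lemma \ref{lempot} below has resolution $O(1)\sqrt{d/T}$, which gives the upper bound. \qed

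\subsection{Comparison with the fat-shattering bound}
Let $d_0$ be the Vapnik--Chervonenkis dimension of ${\mathcal V}$. If (\ref{shatter}) holds with constant $g_t,s_t$, then
$$
\beta T/2\leq\bE\max_{z\in Y}{\sum}_t\sigma_t\langle g_t,z\rangle\leq O(1)\sqrt{d_0T}.
$$
Indeed, by convexity it suffices to check the second inequality for basic orths $g_t$, where it is the classical bound for Vapnik--Chervonenkis classes \cite{Dud}. Thus the fat-shattering dimension is at most $O(1)d_0/\beta^2$. For $Y=\{1\geq y_1\geq...\geq y_n\geq0\}$ we have $d_0=1$, while $d=\lfloor\log_2(n+1)\rfloor$ is unbounded. Hence the fat-shattering dimension does not determine the complexity of deterministic methods.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{propsharp}}\label{prsharp}
We start with the dual form of the proposition. Call a nonnegative $n\times n$ matrix $w$ {\sl balanced} if $\sum_sw_{ts}=\sum_sw_{st}$ for all $t$. Equivalently,
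\begin{equation}\label{balance}
{\sum}_{t,s}w_{ts}(\psi_s-\psi_t)=0\quad\forall\psi\in\bR^n.
\end{equation}
The next lemma says that a stationary random walk on few points cannot make high-dimensional steps without a comparable drift. Its proof uses two known devices: Cauchy projections of $\ell_1$ \cite{Ind,SW} and power diagrams with prescribed volumes \cite{AHA}.
\begin{lemma}\label{lemdrift}
Let $y_1,...,y_n\in F$, $n\leq N$, let $w$ be balanced, and let
$$
b_t=\sum_sw_{ts}(y_s-y_t),\qquad\rho_t=\min_{\dim S<m}\sum_sw_{ts}\dist(y_s-y_t,S),
$$
the minimum being over linear subspaces of $F$. Then $\sum_t\rho_t\leq\frac L2\sum_t\|b_t\|$.
\end{lemma}
\noindent{\bf Proof.} Both sides are continuous in $w$, and adding a positive constant to all entries preserves balance. We may therefore assume that all $w_{ts}>0$.

{\bf 1$^0$. Lifting to $\ell_1$.} Let $(\cL\psi)_t=\sum_sw_{ts}(\psi_s-\psi_t)$. By the maximum principle, the kernel of $\cL$ consists of constants. By (\ref{balance}), its range is then the space of all collections with zero sum. The same is true for vector-valued collections; in particular, $\sum_tb_t=0$.

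Let $e_t$ be the basic orths of $\bR^n$. Define a linear map $Q:\bR^n\to F$ by $Qe_t=b_t/\|b_t\|$, with $Qe_t=0$ when $b_t=0$. Then $\|Qx\|\leq\|x\|_1$. The vectors
$$
\widetilde b_t=\|b_t\|e_t-\frac1n\sum_s\|b_s\|e_s
$$
sum up to zero and satisfy $Q\widetilde b_t=b_t$. Let $x_1,...,x_n\in\bR^n$ solve $(\cL x)_t=\widetilde b_t$, $t\leq n$. Then $\cL$ annihilates the collection $\{Qx_t-y_t\}$, whence
\begin{equation}\label{lift}
Q(x_s-x_t)=y_s-y_t\quad\forall s,t.
\end{equation}

{\bf 2$^0$. Kinks in dimension $m$.} Let $\Theta$ be an $m\times n$ matrix. Set $p_t=\Theta x_t$ and
$$
\kappa_t=\inf_{q\in\bR^m:\,\|q\|_\infty\geq1}\sum_sw_{ts}|\langle q,p_s-p_t\rangle|.
$$
We claim that
\begin{equation}\label{kappa}
\sum_t\kappa_t\leq4\sum_t\|b_t\|\,\|\Theta e_t\|_1.
\end{equation}
Let $\zeta$ be uniformly distributed on $[-1,1]^m$. The convex function
$$
\psi\mapsto\bE\max_t[\langle\zeta,p_t\rangle-\psi_t]+\frac1n\sum_t\psi_t
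$$
is invariant under adding a constant to all $\psi_t$, and is at least $\frac1n\sum_t\psi_t-\min_t\psi_t$. It therefore has a minimizer $\psi$. Let
$$
C_t=\{\zeta\in[-1,1]^m:\ \psi_s-\psi_t\geq\langle\zeta,p_s-p_t\rangle\ \forall s\}.
$$
The directional derivative of our function at $\psi$ along $-e_t$ equals ${\rm Prob}\{\zeta\in C_t\}-1/n$ and is nonnegative. Thus the volume of $C_t$ is at least $2^m/n\geq1$, so that $C_t$ contains two points whose difference $q_t$ satisfies $\|q_t\|_\infty\geq1$. Denoting their midpoint by $\zeta_t$, we get
$$
\psi_s-\psi_t\geq\langle\zeta_t,p_s-p_t\rangle+\tfrac12|\langle q_t,p_s-p_t\rangle|.
$$
Multiplying by $w_{ts}$, summing up and using (\ref{balance}), we obtain $\frac12\sum_t\kappa_t\leq-\sum_t\langle\zeta_t,\Theta\widetilde b_t\rangle\leq\sum_t\|\Theta\widetilde b_t\|_1$. The definition of $\widetilde b_t$ now gives (\ref{kappa}).

{\bf 3$^0$. Random choice of $\Theta$.} Let the entries of $\Theta$ be independent standard Cauchy variables, and let $\theta_i$ be its rows. Recall that $\langle\theta_i,x\rangle$ is distributed as $\|x\|_1$ times a standard Cauchy variable. We claim that for every $t$
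\begin{equation}\label{prob}
{\rm Prob}\{\kappa_t\geq\rho_t/(16m^2)\}\geq3/4.
\end{equation}
We may assume that $\rho_t>0$. Equip $\bR^n$ with the norm $|Z|_w=\sum_sw_{ts}|Z_s|$, and let $Z^i=\{\langle\theta_i,x_s-x_t\rangle\}_{s=1}^n$. Let $D_i$ be the $|\cdot|_w$-distance from $Z^i$ to the linear span of $Z^j$, $j\neq i$. Then $\kappa_t\geq\min_iD_i$.

Fix $i$ and condition on the rows other than $\theta_i$. By Auerbach's lemma, there is a projector $P$ onto the above span with rank and $|\cdot|_w$-operator norm at most $m-1$. Hence $|(I-P)Z^i|_w\leq mD_i$. The $s$-th entry of $(I-P)Z^i$ is distributed as $c_s$ times a standard Cauchy variable, where, by (\ref{lift}),
$$
c_s=\Big\|x_s-x_t-\sum_rP_{sr}(x_r-x_t)\Big\|_1\geq\Big\|y_s-y_t-\sum_rP_{sr}(y_r-y_t)\Big\|.
$$
The vectors $\sum_rP_{sr}(y_r-y_t)$, $s\leq n$, span a subspace of dimension at most the rank of $P$. Consequently $c:=\sum_sw_{ts}c_s\geq\rho_t$.

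Call $s$ {\sl bad} if the $s$-th entry of $(I-P)Z^i$ is less than $c_s/(8m)$ in magnitude. Each $s$ is bad with probability at most $1/(8m)$. By Markov's inequality, the sum of $w_{ts}c_s$ over bad $s$ exceeds $c/2$ with probability at most $1/(4m)$. Outside of this event $mD_i\geq c/(16m)$. The union bound over $i$ yields (\ref{prob}).

{\bf 4$^0$. Conclusion.} Let $\Xi$ be the event that all entries of $\Theta$ are at most $K=4mN$ in magnitude. Its probability is at least $1-mn\cdot2/(\pi K)\geq3/4$. By (\ref{prob}), $\bE[\kappa_t1_\Xi]\geq\rho_t/(32m^2)$. On the other hand,
$$
\bE\left[\|\Theta e_t\|_11_\Xi\right]\leq\frac m\pi\ln(1+K^2)\leq m\ln K.
$$
Multiplying (\ref{kappa}) by $1_\Xi$ and taking expectations, we get $\sum_t\rho_t\leq128m^3\ln(4mN)\sum_t\|b_t\|$. \qed

\paragraph{From Lemma \ref{lemdrift} to Proposition \ref{propsharp}.}
Let $\cD_t\subset\bR^n$ be the convex hull of the vectors $\{\dist(y_s-y_t,S)\}_{s=1}^n$, where $S$ runs through the subspaces of dimension $<m$. This set is compact. We claim that there exist reals $\phi_t$, vectors $\xi_t$ with $\|\xi_t\|_*\leq L/2$, and $\{\delta_{ts}\}_s\in\cD_t$ such that
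\begin{equation}\label{relaxed}
\phi_t+\langle\xi_t,y_s-y_t\rangle+\delta_{ts}\leq\phi_s\quad\forall s,t.
\end{equation}
Otherwise the convex compact set of matrices $[\langle\xi_t,y_s-y_t\rangle+\delta_{ts}]$ does not meet the polyhedral cone of matrices which are entrywise majorized by some $[\phi_s-\phi_t]$. Then there is a linear form $w$ which is positive on the set and nonpositive on the cone. Nonpositivity on the cone means that $w$ is nonnegative and balanced. The minimum of $w$ over the set is $\sum_t\rho_t-\frac L2\sum_t\|b_t\|$, and its positivity contradicts Lemma \ref{lemdrift}.

Now fix $t$. We have $\delta_{ts}=\bE\dist(y_s-y_t,S)$, $s\leq n$, for a random subspace $S$ of dimension $<m$. Let $S_t$ be the sum of $m$ independent copies of $S$. For each $s\neq t$, Markov's inequality bounds the probability that $\dist(y_s-y_t,S_t)>2\delta_{ts}$ by $2^{-m}\leq1/N$. Since there are fewer than $N$ such indices, some realization of $S_t$ satisfies $\dist(y_s-y_t,S_t)\leq2\delta_{ts}$ for all $s$. Multiplying (\ref{relaxed}) by 2, we get (\ref{sharp}). \qed

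\subsection{Proof of Theorem \ref{thm1}}\label{pr1}
We simulate the given method against a resisting oracle, as in \cite{NY}. A related on-line repair of oracle answers is used in \cite{KMJB} to handle inexact oracles. Throughout the proof $\alpha=16\epsilon$.

{\bf 1$^0$. Queries outside of $Y$.} We use a device from \cite{CO}. Given $y\in F$, let $\pi(y)$ be a point of $Y$ closest to $y$, and let $\nu(y)\in B_*$ be a subgradient of $\dist(\cdot,Y)$ at $y$. An {\sl extended query} at $y$ consists in getting an answer $h$ at $\pi(y)$ and setting $\bar h=h+\nu(y)$. Then $\|\bar h\|_*\leq2$. Since $\langle\nu(y),y-z\rangle\geq\|y-\pi(y)\|$ for $z\in Y$, we have
$$
\langle h,\pi(y)-z\rangle\leq\langle\bar h,y-z\rangle\quad\forall z\in Y.
$$
Let us call a convex combination of the affine functions $z\mapsto\langle\bar h,y-z\rangle$ given by extended queries an {\sl aggregate}. It suffices to build an aggregate which is $\leq\alpha$ on $Y$: its weights define the required certificate.

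{\bf 2$^0$. Building one aggregate.}
\begin{lemma}\label{lemcut}
Let $y_1,...,y_t\in B$, $t\leq N$, let $S$ be a subspace of dimension at most $k$, $k\geq1$, and let $\eta\in(0,1]$. Set
$$
I=\lceil3k\ln(32N/\eta)\rceil,\qquad J=\lceil32\eta^{-2}\ln(2N)\rceil.
$$
In at most $IJ$ extended queries one can find an aggregate $r$ and a vector $u$ such that
\begin{equation}\label{cut}
\begin{array}{ll}
(a)&\|u\|_*\leq2,\quad|\langle u,y_t\rangle|\leq\eta,\\
(b)&|\langle u,y_s-y_t\rangle|\leq\eta\dist(y_s-y_t,S)+\eta/N\quad\forall s<t,\\
(c)&\langle u,z\rangle\geq-\alpha/2\ \Rightarrow\ r(z)\leq\alpha.
\end{array}
\end{equation}
If $y_1,...,y_t\in S$, then $I$ queries suffice.
\end{lemma}
\noindent{\bf Proof.} For $s<t$ write $y_s-y_t=a_s+\dist(y_s-y_t,S)d_s$ with $a_s\in S$ and $\|d_s\|\leq1$; note that $\|a_s\|\leq4$. Set $d_t=y_t$, $R=\alpha/(2\eta)$, and
$$
P=\Conv\{\pm Rd_s:s\leq t\},\qquad Z=\{a\in S:\|a\|\leq4NR\}.
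$$
We first build an aggregate which is $\leq\alpha/2$ on $P+Z$.

{\sl Inner loop.} Fix $p\in P$ and run the center of gravity method on $Z$. At step $i\leq I$, take the center of gravity $a^i$ of the current set, make an extended query at $p+a^i$, and keep the points $a$ with $\langle\bar h^i,a^i-a\rangle\geq0$. We claim that
\begin{equation}\label{inner}
\max_{a\in Z}\min_i\langle\bar h^i,a^i-a\rangle\leq\alpha/4.
\end{equation}
If some $\bar h^i$ is orthogonal to $S$, we stop, and the claim is evident. Otherwise, by Gr\"unbaum's theorem \cite{Gru}, every step multiplies the volume in $S$ by at most $1-1/e$. Suppose that the minimum in (\ref{inner}) exceeds $\alpha/4$ at some $a_*\in Z$, and let $\vartheta=\eta/(32N)$. Each form $\langle\bar h^i,\cdot\rangle$ varies on $Z$ by at most $16NR=\alpha/(4\vartheta)$. Hence the set $a_*+\vartheta(Z-a_*)$ survives all the steps, and $\vartheta^k\leq(1-1/e)^I$, contrary to the choice of $I$.

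By (\ref{inner}) and the minimax theorem, there are convex weights $\mu_i$ with $\sum_i\mu_i\langle\bar h^i,a^i-a\rangle\leq\alpha/4$ for all $a\in Z$. The inner loop returns the aggregate with these weights and the vector $\sum_i\mu_i\bar h^i$.

{\sl Outer loop.} Run $J$ rounds of the exponential weights algorithm on the $2t$ points $\pm Rd_s$. In round $j$ it proposes their convex combination $p_j\in P$. The inner loop at $p_j$ returns an aggregate $r^j$ and a vector $g^j$, and the losses of the round are $\langle g^j,\pm Rd_s\rangle\in[-2R,2R]$. The standard regret bound \cite[Theorem 2.2]{CBL} reads
$$
\frac1J\sum_j\langle g^j,p_j-p\rangle\leq4R\sqrt{\frac{\ln(2N)}{2J}}\leq\frac\alpha4\quad\forall p\in P.
$$
Since $r^j(p+a)\leq\langle g^j,p_j-p\rangle+\alpha/4$ for $a\in Z$, the aggregate $r=\frac1J\sum_jr^j$ is $\leq\alpha/2$ on $P+Z$.

{\sl Normalization.} Write $r(z)=\beta-\langle g,z\rangle$, so that $\|g\|_*\leq2$. The sets $P$, $Z$ are symmetric and contain the origin. Therefore $\beta\leq\alpha/2$, and $|\langle g,q\rangle|\leq\alpha/2-\beta$ for $q\in P\cup Z$. Set
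$$
u=\frac{\alpha}{2(\alpha-\beta)}\,g.
$$
Then $\|u\|_*\leq2$, (\ref{cut}.$c$) holds, and $|\langle u,q\rangle|\leq\alpha/2$ on $P\cup Z$. The latter means that $|\langle u,d_s\rangle|\leq\eta$ for $s\leq t$ and $|\langle u,a\rangle|\leq\eta\|a\|/(4N)$ for $a\in S$. This gives (\ref{cut}.$a$,$b$). If all $y_s$ belong to $S$, the bound on $S$ alone suffices, and we can take $P=\{0\}$ and a single inner loop. \qed

{\bf 3$^0$. The simulation.} Let $L$ be given by (\ref{mL}), and let $\eta=\epsilon/(4L)$. We run the method from A$(N,\epsilon)$; we may assume that it makes at least one call. A call amounts to asking for a maximizer of $\langle\cdot,y\rangle$ over the unknown set. A repeated call gets the same answer as before. At the $t$-th new call we set $y_t=y/\|y\|$, taking any unit vector if $y=0$, and act as follows.
\begin{enumerate}
\item Find $v_t,\xi_t,S_t$ according to Corollary \ref{coronline}.
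\item Apply Lemma \ref{lemcut} with $S=S_t$ to get $r_t$ and $u_t$.
\item Set
$$
g_t=u_t+\eta\xi_t,\qquad c_t=\eta\left[3L+2+v_t-t/N\right]-\langle g_t,y_t\rangle,\qquad f_t(z)=\langle g_t,z\rangle+c_t\|z\|.
$$
\item Return a maximizer of $\langle\cdot,y_t\rangle$ over $U_t=\frac13\Conv\bigcup_{s\leq t}(g_s+c_sB_*)$.
\end{enumerate}
Since $-2L\leq v_t\leq0$ and $|\langle g_t,y_t\rangle|\leq\eta(L+1)$, we have
\begin{equation}\label{pos}
f_t(y_t)=\eta\left[3L+2+v_t-t/N\right]\geq\eta(L+1),\qquad0\leq c_t\leq\eta(4L+3).
\end{equation}
Thus $f_t$ is the support function of $g_t+c_tB_*$. Further, $\eta\|\xi_t\|_*+c_t\leq8\eta L=2\epsilon\leq1$. It follows that $U_t\subset B_*$ and
\begin{equation}\label{close}
f_t(z)\leq\langle u_t,z\rangle+2\epsilon\quad\forall z\in B.
\end{equation}
The key point is that for $s<t$
\begin{equation}\label{consist}
\begin{array}{rcll}
f_t(y_s)&=&f_t(y_t)+\langle g_t,y_s-y_t\rangle&\hbox{[since $\|y_s\|=\|y_t\|$]}\\
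&\leq&f_t(y_t)+\eta\left[\langle\xi_t,y_s-y_t\rangle+\dist(y_s-y_t,S_t)+1/N\right]&\hbox{[by (\ref{cut}.$b$)]}\\
&\leq&\eta\left[3L+2+v_s-(t-1)/N\right]&\hbox{[by (\ref{online}), (\ref{pos})]}\\
&\leq&f_s(y_s).&
\end{array}
\end{equation}

{\bf 4$^0$. The certificate.} Let $n\leq N$ be the number of new calls, and let $U=U_n$, $U^+=\Conv(U\cup\{0\})$. By (\ref{consist}), the maxima of $\langle\cdot,y_s\rangle$ over $U$ and over $U_s$ coincide, and by (\ref{pos}) they are positive. Hence all our answers are valid both for $U$ and for $U^+$, and the output of the method is within $\epsilon$ of both $\Opt(U)$ and $\Opt(U^+)$. Since $0\in Y$ and $0\in U^+$, we have $\Opt(U^+)=0$. We conclude that
$$
\frac13\min_{z\in Y}\max_{t\leq n}f_t(z)=\Opt(U)\geq-2\epsilon.
$$
By (\ref{close}), for every $z\in Y$ there is $t$ with $\langle u_t,z\rangle\geq-8\epsilon=-\alpha/2$, and then $r_t(z)\leq\alpha$ by (\ref{cut}.$c$). By the minimax theorem, some convex combination of $r_1,...,r_n$ is $\leq\alpha$ on the whole of $Y$. This is the aggregate required in 1$^0$.

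{\bf 5$^0$. Counting the queries.} We have $k=m^2\leq O(1)\ell^2$ and $L\leq O(1)\ell^4$. Hence $I\leq O(1)\ell^3$, $J\leq O(1)\epsilon^{-2}\ell^9$, and the number of queries is at most $NIJ\leq O(1)N\epsilon^{-2}\ell^{12}$.

To get the second bound in (\ref{Tbound}), note that 3$^0$ and 4$^0$ use only (\ref{online}) and the relations $L\geq1$, $v_t\in[-2L,0]$, $\|\xi_t\|_*\leq L$. These also hold with $L=1$, $v_t=0$, $\xi_t=0$ and $S_t$ equal to the linear span of $y_1,...,y_t$. The last statement of Lemma \ref{lemcut}, with $k=N$, then bounds the number of queries by $O(1)N^2\ell$. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{pr2}
{\bf 1$^0$.} The following lemma is a variant of the martingale constructions of \cite{Pis,SST,RSS}.
\begin{lemma}\label{lempot}
For every $T\geq1$ and $\rho>2\cR_T/T$ there is a convex continuously differentiable function $\omega$ on $F$ such that $\max_Y\omega-\min_Y\omega\leq\cR_T$ and $V_y(z)\geq\|z-y\|-\rho$ for all $y,z$.
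\end{lemma}
\noindent{\bf Proof.} Define convex functions $W_j$ on $F$ by
\begin{equation}\label{bellman}
W_0(\xi)=\max_{z\in Y}\langle\xi,z\rangle,\qquad W_{j+1}(\xi)=\max_{g\in B_*}\tfrac12\left[W_j(\xi+g)+W_j(\xi-g)\right].
\end{equation}
By induction, $W_j(\xi)$ is the supremum of $\bE W_0(\xi+\sum_{t\leq j}\sigma_tg_t(\sigma))$ over $B_*$-valued trees of depth $j$. In particular, $W_T(0)=\cR_T$. Since $W_0$ is subadditive, $W_0\leq W_j\leq W_T\leq W_0+\cR_T$ for $j\leq T$. Let
$$
W(\xi)=\frac1T\sum_{j=0}^{T-1}W_j(\xi)+\tau\langle\xi,\xi\rangle.
$$
If $\tau>0$ is small enough, then for all $\xi\in F$ and $g\in B_*$
$$
\tfrac12\left[W(\xi+g)+W(\xi-g)\right]-W(\xi)\leq\frac{W_T(\xi)-W_0(\xi)}T+\tau\langle g,g\rangle\leq\frac\rho2.
$$
Let $\omega$ be the Fenchel conjugate of $W$. It is finite and continuously differentiable, since $W$ is strongly convex. On $Y$ we have $-\cR_T\leq-W(0)\leq\omega\leq0$.

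Given $y$, let $\xi=\omega'(y)$, so that $y\in\partial W(\xi)$. Then $W(\xi-g)\geq W(\xi)-\langle g,y\rangle$, whence $W(\xi+g)\leq W(\xi)+\langle g,y\rangle+\rho$ for $g\in B_*$. Using $W(\xi)=\langle\xi,y\rangle-\omega(y)$, we get
$$
\omega(z)\geq\langle\xi+g,z\rangle-W(\xi+g)\geq\omega(y)+\langle\xi,z-y\rangle+\langle g,z-y\rangle-\rho.
$$
It remains to maximize over $g\in B_*$. \qed

{\bf 2$^0$.} Let $\delta_0=1320\epsilon$. If $\delta_0>2$, we can take $\omega\equiv0$; assume therefore that $\delta_0\leq2$. For $\beta\in[33\epsilon,1]$, condition A$(N,\beta/33)$ holds, and Corollary \ref{corsfat} gives $\sfat(\beta)\leq O(1)N\beta^{-2}\ell^{12}$. Applying (\ref{rst}) with $\alpha=33\epsilon$, we obtain
$$
\cR_T/T\leq132\epsilon+O(1)\ell^7\sqrt{N\ln(T/\epsilon)/T}.
$$
For $\delta\in[\delta_0,2]$ let $T(\delta)=\lceil CN\ell^{15}\delta^{-2}\rceil$ with $C\geq2$. Then $\ln(T(\delta)/\epsilon)\leq(18+\ln(2C))\ell$. Hence, for a large enough absolute constant $C$,
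$$
\cR_{T(\delta)}/T(\delta)\leq\delta/10+\delta/10=\delta/5.
$$
By Lemma \ref{lempot}, there is a convex continuously differentiable function $\omega_\delta$ with Bregman distance at least $\|z-y\|-\delta/2$, and with variation on $Y$ at most $\delta T(\delta)/5\leq O(1)N\ell^{15}/\delta$.

{\bf 3$^0$.} Let $\delta_j=2^j\delta_0$, $j\geq0$, and
$$
\omega=\sum_{j:\,\delta_j\leq2}2\delta_j\,\omega_{\delta_j}.
$$
There are at most $O(1)\ell$ terms, so that the variation of $\omega$ on $Y$ is at most $O(1)N\ell^{16}$. Given $y,z\in Y$ with $\|z-y\|\geq\delta_0$, choose $j$ with $\delta_j\leq\|z-y\|<2\delta_j$; note that $\delta_j\leq2$. All the terms have nonnegative Bregman distances, whence
$$
V_y(z)\geq2\delta_j\left[\|z-y\|-\delta_j/2\right]\geq\delta_j\|z-y\|\geq\tfrac12\|z-y\|^2.
$$
Thus $\omega$ is a $\delta_0$-coarse d.-g.f.\ of size $O(1)\sqrt N\ell^8$, and (\ref{regret}) follows from Proposition \ref{propMD}. \qed

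\end{document}
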